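\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{indentfirst}

\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{goldenagain}{Theorem~\ref{thm:golden}}
\newtheorem*{epiagain}{Theorem~\ref{thm:epi}}
\newtheorem*{stableagain}{Theorem~\ref{thm:stable}}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\newcommand{\eps}{\varepsilon}
\newcommand{\arxiv}[1]{\href{http://arxiv.org/abs/#1}{\texttt{arXiv:#1}}}

\title{An Entropy Power Inequality for\\ Random Sums of Positive Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}



\begin{document}

\maketitle

\begin{abstract}
Consider a Galton--Watson process in which every individual has at least one child.
We show that the entropy of the size of the second generation is at least the golden ratio times that of the first.
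When the number of children is geometric, this statement is Boppana's inequality for the binary entropy function.
We deduce it from a sharp entropy power inequality:
among random sums of independent, identically distributed positive integers,
with an independent positive number of terms,
geometric distributions give the least entropy for prescribed entropies of a term and of the number of terms.
We find all cases of equality in both results, and we prove that the first is stable.
\end{abstract}

\section{Introduction}

This note shows that Boppana's inequality for the binary entropy function
is one case of a sharp inequality for branching processes and random sums.

All logarithms are natural.
Write $H$ for Shannon entropy,
and write $h(x)$ for the entropy of a coin that lands heads with probability~$x$.
Let $\phi = (1 + \sqrt{5})/2$.
Boppana's inequality~\cite{Boppana23} says that
\begin{equation} \label{eq:boppana}
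  h(x^2) \ge \phi x h(x) \qquad (0 \le x \le 1).
\end{equation}

Call a random variable a \emph{count} if its values are positive integers.
For $0 < x \le 1$, a count is \emph{geometric} with parameter~$x$
if it equals~$n$ with probability $x (1 - x)^{n - 1}$.
Such a count has mean~$1/x$ and entropy
\[
  g(x) = \frac{h(x)}{x} \, .
\]

Now consider a Galton--Watson process.
It starts with one individual,
and the numbers of children of all individuals are independent copies of one count.
Let $Z_k$ be the size of generation~$k$.
If $Z_1$ is geometric with parameter~$x$,
then $Z_2$ is geometric with parameter~$x^2$.
After division by~$x^2$,
inequality~\eqref{eq:boppana} therefore says that $H(Z_2) \ge \phi H(Z_1)$.

Does the golden ratio survive when the number of children is an arbitrary count?
It does, and there is a sharp constant for every later generation too.
For an integer $k \ge 2$,
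let $\phi_k$ be the real root of $z^k = z^{k - 1} + 1$ that exceeds~$1$.
Thus $\phi_2 = \phi$.

\begin{theorem} \label{thm:golden}
If $Z_1$ is a count of finite entropy, then
\[
  H(Z_2) \ge \phi H(Z_1) .
\]
More generally, $H(Z_k) \ge \phi_k^{k - 1} H(Z_1)$ for each $k \ge 2$,
with equality exactly when $Z_1$ is constant or is geometric with mean~$\phi_k$.
\end{theorem}

Behind this theorem is an inequality for random sums.
The \emph{entropy power} $V(X)$ of a count~$X$
is the mean of the geometric count that has the same entropy as~$X$.
In other words, $H(X) = g(1/V(X))$.
If $H(X)$ is infinite, we put $V(X) = \infty$.
Wald's identity says that the mean of a random sum is the product of two means.
Our main result says that its entropy power is at least the product of two entropy powers.

\begin{theorem} \label{thm:epi}
Let $N, X_1, X_2, \dots$ be independent counts, with each $X_i$ distributed as~$X$.
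Let $S = X_1 + \dots + X_N$.
Then
\[
  V(S) \ge V(N) \, V(X) .
\]
When $H(N)$ and $H(X)$ are finite, equality holds exactly when
$N$ is always~$1$, or $X$ is constant,
or $N$ and $X/d$ are both geometric for some positive integer~$d$.
\end{theorem}

The theorem gives the least possible value of $H(S)$ for every pair of values of $H(N)$ and~$H(X)$.
It needs no assumption on moments or on log-concavity.
For finite entropies it implies that
\begin{equation} \label{eq:nat}
  H(S) > H(N) + H(X) - 1 ,
\end{equation}
where the constant~$1$ is best possible.

Our third theorem says that the ratio $H(Z_2)/H(Z_1)$ can be close to~$\phi$ in only one way.
Let $\Delta$ be the total variation distance between the distribution of~$Z_1$
and the geometric distribution with mean~$\phi$.

\begin{theorem} \label{thm:stable}
There is an absolute constant $c > 0$ such that,
whenever $Z_1$ is a count of finite entropy,
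\[
  H(Z_2) \ge (\phi + c \Delta^2) H(Z_1) .
\]
The exponent~$2$ cannot be lowered.
\end{theorem}

In Section~\ref{sec:variations} we prove versions of the entropy power inequality
for dependent terms, for positive terms with a density,
and for the first common point of two renewal processes.

Inequality~\eqref{eq:boppana} comes from Boppana's work on amplification by Boolean formulas~\cite{Boppana85}.
It reappeared when Gilmer~\cite{Gilmer} brought entropy to the union-closed sets conjecture
and several authors sharpened his bound~\cite{AHS, CL, Pebody, Sawin}.
Yuster~\cite{Yuster} conjectured a version with $x^k$ in place of~$x^2$,
and Ho~\cite{Ho} proved it.
For integer~$k$, Ho's inequality is the geometric case of Theorem~\ref{thm:golden},
and we use it to prove the general case.

Discrete entropy power inequalities have mostly concerned a fixed number of terms;
see Johnson and Yu~\cite{JY}, Haghighatshoar, Abbe, and Telatar~\cite{HAT}, and Wang~\cite{Wang}.
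Guha, Shapiro, and Garc\'ia-Patr\'on~\cite{GSG} proposed $V - 1$ as a discrete entropy power.
They were guided by the entropy photon-number inequality of quantum optics,
whose finite-energy form is proved in a recent preprint~\cite{OpenAI}.
That inequality concerns a different operation, the mixing of two inputs in a beam splitter.
For random sums, Johnson, Kontoyiannis, and Madiman~\cite{JKM}
found upper bounds on entropy under log-concavity assumptions.

The earlier result closest to Theorem~\ref{thm:epi} is due to
De Palma, Trevisan, and Giovannetti~\cite[Theorem~2]{DTG}.
Using sharp operator norms,
they found the least output entropy of the one-mode quantum-limited amplifier at a given input entropy.
For mixtures of photon-number states,
their result is the inequality of Theorem~\ref{thm:epi} with $X$ geometric.
To our knowledge, the case of a general~$X$ has not been considered before,
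and neither has the question about branching processes.

Our proof borrows two tools from the work on union-closed sets.
One is Gilmer's idea of conditioning on the pasts of two independent sources~\cite{Gilmer}.
The other is a convexity lemma of Pebody~\cite{Pebody}.
The new observation is that they apply to a random sum.
If the sum is built one unit at a time,
then it stops when two independent events happen together:
the current term ends, and the current term is the last.

\section{Proof of the entropy power inequality} \label{sec:epi}

This section proves Theorem~\ref{thm:epi} by expressing entropy through hazard rates.

We begin with two facts about~$g$.
Its derivative is $x^{-2} \log(1 - x)$,
and it is a decreasing bijection from $(0, 1]$ onto $[0, \infty)$.
Also, expanding $\log(1 - x)$ gives
\begin{equation} \label{eq:series}
  g(x) = \log \frac{1}{x} + 1 - \sum_{j \ge 1} \frac{x^j}{j (j + 1)} \, .
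\end{equation}

The \emph{hazard rate} of a count~$T$ is $p_T(t) = \Pr(T = t \mid T \ge t)$,
taken to be~$0$ if $\Pr(T \ge t) = 0$.
We have $\Pr(T = t) = p_T(t) \prod_{s < t} (1 - p_T(s))$.
Taking logarithms and regrouping nonnegative terms, we get
\begin{equation} \label{eq:hazard}
  H(T) = \sum_{t \ge 1} \Pr(T \ge t) \, h(p_T(t)) = \E g(p_T(T)) .
\end{equation}
Formulas of this kind are classical for point processes; see McFadden~\cite{McFadden}.

The first lemma says that side information lowers the right side of~\eqref{eq:hazard}.
Let $W_1, W_2, \dots$ be discrete random variables on the same probability space as~$T$.
We call $W_t$ the \emph{state} at time~$t$.
Put
\[
  m_t(w) = \Pr(T \ge t, \, W_t = w) ,
  \qquad
  r_t(w) = \Pr(T = t \mid T \ge t, \, W_t = w) .
\]
Here and below we consider only states with $m_t(w) > 0$.

\begin{lemma} \label{lem:state}
We have $H(T) \ge \E g(r_T(W_T)) + 2 D$, where
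\[
  D = \sum_{t, w} m_t(w) \bigl( r_t(w) - p_T(t) \bigr)^2 .
\]
\end{lemma}

\begin{proof}
Fix $t$ with $\Pr(T \ge t) > 0$.
The weights $m_t(w)$ add up to $\Pr(T \ge t)$,
and $p_T(t)$ is the weighted average of the numbers~$r_t(w)$.
Because $h'' \le -4$, the function $h(x) + 2 x^2$ is concave.
Jensen's inequality gives
\[
  \Pr(T \ge t) \, h(p_T(t))
    \ge \sum_w m_t(w) \, h(r_t(w)) + 2 \sum_w m_t(w) \bigl( r_t(w) - p_T(t) \bigr)^2 .
\]
The term $m_t(w) h(r_t(w))$ vanishes if $r_t(w) = 0$.
Otherwise it equals $\Pr(T = t, \, W_t = w) \, g(r_t(w))$.
Now sum over~$t$ and use~\eqref{eq:hazard}.
\end{proof}

The second lemma is a form of Pebody's~\cite[Lemma~8]{Pebody}.
We include a proof because we need the case of equality.

\begin{lemma} \label{lem:convex}
Let $u$ and $y$ lie in $(0, 1]$.
Let $Y$ be a random variable in $(0, 1]$ with $\E g(Y) \ge g(y)$.
Then $\E g(uY) \ge g(uy)$.
If $u < 1$, then equality forces $Y = y$ almost surely.
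\end{lemma}

\begin{proof}
We may assume that $u < 1$.
Since $g(uY) \ge g(Y)$, we may also assume that $\E g(Y)$ is finite.
Define a continuous increasing function~$F$ on $[0, \infty)$ by $F(g(x)) = g(ux)$.
For $0 < x < 1$,
\[
  F'(g(x)) = \frac{\log(1 - ux)}{u \log(1 - x)}
    = \int_0^x \frac{1 - t}{1 - ut} \, \frac{dt}{1 - t} \bigg/ \int_0^x \frac{dt}{1 - t} \, .
\]
The right side is a weighted average over $[0, x]$
of the strictly decreasing function $(1 - t)/(1 - ut)$,
so it strictly decreases with~$x$.
Because $g$ is decreasing, $F$ is strictly convex.
Both claims follow from Jensen's inequality applied to $F(g(Y))$.
\end{proof}

\begin{epiagain}
Let $N, X_1, X_2, \dots$ be independent counts, with each $X_i$ distributed as~$X$.
Let $S = X_1 + \dots + X_N$.
Then
\[
  V(S) \ge V(N) \, V(X) .
\]
When $H(N)$ and $H(X)$ are finite, equality holds exactly when
$N$ is always~$1$, or $X$ is constant,
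or $N$ and $X/d$ are both geometric for some positive integer~$d$.
\end{epiagain}

\begin{proof}
Let $S_k = X_1 + \dots + X_k$ and $S_0 = 0$.
For each $t \ge 1$ there is one index~$k$ with $S_{k - 1} < t \le S_k$.
Let the state at time~$t$ be $W_t = (k, a)$, where $a = t - S_{k - 1}$.

We apply Lemma~\ref{lem:state} with $T = S$.
The event that $S \ge t$ and $W_t = (k, a)$
is the event that $N \ge k$, $S_{k - 1} = t - a$, and $X_k \ge a$.
On this event, since the terms are positive,
$S = t$ if and only if $N = k$ and $X_k = a$.
By independence,
\begin{equation} \label{eq:mr}
  \begin{aligned}
    m_t(k, a) &= \Pr(N \ge k) \Pr(S_{k - 1} = t - a) \Pr(X \ge a) , \\
    r_t(k, a) &= p_N(k) \, p_X(a) .
  \end{aligned}
\end{equation}
The final state $W_S$ is $(N, X_N)$.
The last term~$X_N$ is distributed as~$X$ and is independent of~$N$.
Hence $P = p_X(X_N)$ and $Q = p_N(N)$ are independent, and
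\begin{equation} \label{eq:key}
  H(S) \ge \E g(PQ) + 2 D .
\end{equation}

By~\eqref{eq:hazard}, we have $\E g(P) = H(X)$ and $\E g(Q) = H(N)$.
If either is infinite, then so is $\E g(PQ)$, and we are done.
Otherwise let $x = 1/V(X)$ and $y = 1/V(N)$.
We use Lemma~\ref{lem:convex} first on~$P$, with $Q$ held fixed, and then on~$Q$.
The result is
\begin{equation} \label{eq:chain}
  \E g(PQ) \ge \E g(xQ) \ge g(xy) .
\end{equation}
Thus $H(S) \ge g(xy)$, which is the desired inequality.

Next we check the listed cases of equality.
The first two are clear.
If $N$ and $X$ are geometric,
then \eqref{eq:mr} shows that $S$ has constant hazard rate~$xy$,
so $S$ is geometric with parameter~$xy$.
Multiplying every term by~$d$ changes none of the entropies.

Conversely, suppose that equality holds,
that $X$ is not constant, and that $N$ is not always~$1$.
Then $x < 1$.
If $N$ were a constant $k \ge 2$,
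then $S$ would not be independent of~$X_2$,
because the least value of~$S$ forces the least value of~$X_2$.
We would get $H(S) > H(S \mid X_2, \dots, X_k) = H(X)$, contrary to equality.
Hence $y < 1$ as well.

Equality in~\eqref{eq:key} and~\eqref{eq:chain} now gives
$D = 0$, then $Q = y$, and then $P = x$ almost surely.
A bounded count has hazard rate~$1$ at its largest value.
Therefore $N$ and $X$ are unbounded,
and the factors $\Pr(N \ge k)$ and $\Pr(X \ge a)$ in~\eqref{eq:mr} never vanish.

Let $A$ and $C$ be the supports of $X$ and~$S$.
Because $D = 0$, we have the following implication for all $k, a \ge 1$:
\begin{equation} \label{eq:support}
  \text{if $t \in C$ and $\Pr(S_{k - 1} = t - a) > 0$, then $p_N(k) > 0$ and $a \in A$.}
\end{equation}
Since $C$ is unbounded, it follows that $p_N(k) > 0$ for every~$k$.
So $p_N(k) = y$ for every~$k$, and $N$ is geometric.
In particular, $C$ consists of all nonempty sums of elements of~$A$.

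Taking $k = 1$ in~\eqref{eq:support} gives $C \subseteq A$.
Thus $A = C$, and $A$ is closed under addition.
Taking $k = 2$ shows that $A$ contains every positive difference of two of its elements.
Hence $A$ consists of the positive multiples of its least element~$d$.
Since $p_X = x$ on~$A$, the count $X/d$ is geometric.
\end{proof}

To deduce~\eqref{eq:nat}, note that \eqref{eq:series} gives
\[
  g(x) + g(y) - g(xy) = \sum_{j \ge 1} \frac{(1 - x^j)(1 - y^j)}{j (j + 1)} < 1 .
\]
The sum tends to~$1$ as $x$ and $y$ tend to~$0$.
So geometric counts with large means show that the constant~$1$ is best possible.

\section{Proof of the golden ratio inequality}

This section combines Theorem~\ref{thm:epi} with the inequality of Ho~\cite[Theorem~1]{Ho}.
In our notation, Ho proved that
\begin{equation} \label{eq:ho}
  g(x^k) \ge \phi_k^{k - 1} g(x) \qquad (0 < x \le 1) ,
\end{equation}
with equality exactly at $x = 1/\phi_k$ and $x = 1$.
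(His constant $\alpha_k$ is $\phi_k - 1 = \phi_k^{1 - k}$.)
The case $k = 2$ is~\eqref{eq:boppana}.

\begin{goldenagain}
If $Z_1$ is a count of finite entropy, then
\[
  H(Z_2) \ge \phi H(Z_1) .
\]
More generally, $H(Z_k) \ge \phi_k^{k - 1} H(Z_1)$ for each $k \ge 2$,
with equality exactly when $Z_1$ is constant or is geometric with mean~$\phi_k$.
\end{goldenagain}

\begin{proof}
The count $Z_{j + 1}$ is a sum of $Z_j$ independent copies of~$Z_1$.
Repeated use of Theorem~\ref{thm:epi} gives
\[
  V(Z_k) \ge V(Z_2) \, V(Z_1)^{k - 2} \ge V(Z_1)^k .
\]
Let $x = 1/V(Z_1)$.
By~\eqref{eq:ho},
\[
  H(Z_k) \ge g(x^k) \ge \phi_k^{k - 1} g(x) = \phi_k^{k - 1} H(Z_1) .
\]

In the two listed cases, every step is an equality.
Conversely, suppose that equality holds and that $Z_1$ is not constant.
Then $x = 1/\phi_k$ and $V(Z_2) = V(Z_1)^2$.
By the equality case of Theorem~\ref{thm:epi}, the number of terms~$Z_1$ is geometric.
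Its mean is $V(Z_1) = \phi_k$.
\end{proof}

\section{Proof of the stability inequality}

This section proves Theorem~\ref{thm:stable} with the help of the remainder~$D$ in Lemma~\ref{lem:state}.
We also use the Kolmogorov--Rogozin inequality~\cite{Rogozin} in the following form.
There is an absolute constant~$K$ such that,
if no value of a count has probability above~$3/4$,
then no value of a sum of $k$ independent copies has probability above $K/\sqrt{k}$.

Let $\xi = 1/\phi$.
First we add a remainder to Boppana's inequality.

\begin{lemma} \label{lem:quadratic}
There is a constant $b > 0$ such that, for $0 < x \le 1$,
\[
  g(x^2) \ge \bigl( \phi + b (x - \xi)^2 \bigr) g(x) .
\]
\end{lemma}

\begin{proof}
Both sides vanish at $x = 1$.
On $(0, 1)$, let $e(x) = g(x^2)/g(x) - \phi$.
By~\eqref{eq:ho}, the function~$e$ is positive except for a root at~$\xi$.
This root has multiplicity exactly two,
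because the second derivative of $h(x^2) - \phi x h(x)$ at~$\xi$
is $2 \phi^2 \log \phi - \sqrt{5} = 0.28\ldots > 0$.
Since $h(t) = h(1 - t) \sim t \log(1/t)$ as $t \to 0$,
the function~$e$ tends to $2 - \phi > 0$ at both ends of the interval.
Hence $e(x)/(x - \xi)^2$ extends to a positive continuous function on~$[0, 1]$.
Let $b$ be its minimum.
\end{proof}

\begin{stableagain}
There is an absolute constant $c > 0$ such that,
whenever $Z_1$ is a count of finite entropy,
\[
  H(Z_2) \ge (\phi + c \Delta^2) H(Z_1) .
\]
The exponent~$2$ cannot be lowered.
\end{stableagain}

\begin{proof}
Write $X = Z_1$, $\eta = H(X)$, and $H(Z_2) = (\phi + \eps) \eta$.
Suppose that no constant~$c$ works.
Then there is a sequence of distributions of~$X$ along which
$\eta > 0$, $\Delta > 0$, and $\eps/\Delta^2 \to 0$.
Here $\eps \ge 0$ by Theorem~\ref{thm:golden}, and $\eps \to 0$.
All limits below refer to this sequence, and we discard its early terms freely.
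We will reach a contradiction by showing that $\Delta = O(\sqrt{\eps})$ along a subsequence.

\medskip
\emph{Step 1: the hazard rate at a typical value is close to~$\xi$.}
Apply~\eqref{eq:key} to $S = Z_2$.
Now $P$ and $Q$ are independent copies of $p_X(X)$.
By~\eqref{eq:series},
\[
  g(PQ) - \frac{g(P^2) + g(Q^2)}{2}
    = \sum_{j \ge 1} \frac{(P^j - Q^j)^2}{2 j (j + 1)}
    \ge \frac{(P - Q)^2}{4} \, .
\]
Taking expectations and using Lemma~\ref{lem:quadratic}, we get
\begin{equation} \label{eq:deficit}
  \eps \eta \ge 2 D + \tfrac{1}{2} \Var P + b \E \bigl[ (P - \xi)^2 g(P) \bigr] .
\end{equation}

Fix $\tau$ with $0 < \tau \le 1/10$.
By~\eqref{eq:deficit},
the event $\abs{P - \xi} > \tau$ contributes at most $\eps \eta / (b \tau^2)$ to $\eta = \E g(P)$.
Hence
\begin{equation} \label{eq:eta}
  (1 - o(1)) \, \eta \le g(\xi - \tau) \Pr(\abs{P - \xi} \le \tau) .
\end{equation}
Since $\tau$ can be arbitrarily small, $\limsup \eta \le g(\xi)$.

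Let $B$ be the event $\abs{P - \xi} \le 1/10$.
On~$B$, the value $g(P)$ is bounded away from~$0$.
So \eqref{eq:deficit} gives
\[
  (\E P - \xi)^2 \Pr(B)
    \le 2 \Var P + 2 \E \bigl[ (P - \xi)^2 \mathbf{1}_B \bigr] = O(\eps \eta) .
\]
By~\eqref{eq:eta}, we have $\eta = O(\Pr(B))$.
Thus $(\E P - \xi)^2 = O(\eps)$.
Using~\eqref{eq:deficit} once more, we conclude that
\begin{equation} \label{eq:small}
  \E (P - \xi)^2 = O(\eps) \qquad \text{and} \qquad D = O(\eps) .
\end{equation}

\medskip
\emph{Step 2: a subsequence converges to the geometric distribution.}
Since $p_X(n) \ge \Pr(X = n)$ and $\xi < 3/4$,
the first bound in~\eqref{eq:small} shows that no value of~$X$ has probability above~$3/4$.
By the Kolmogorov--Rogozin inequality,
\[
  H(Z_2) \ge H(Z_2 \mid Z_1) \ge \tfrac{1}{2} \E \log X - \log K .
\]
The left side is bounded, so the distributions of~$X$ are tight.
Pass to a subsequence along which $X$ converges in distribution to a count~$X^*$.

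By~\eqref{eq:small}, the hazard rate of~$X^*$ equals~$\xi$ throughout its support.
So $H(X^*) = g(\xi)$ by~\eqref{eq:hazard}.
Let $Z_2^*$ be the size of the second generation for~$X^*$.
Each probability $\Pr(Z_2 = t)$ is a polynomial in finitely many of the probabilities $\Pr(X = n)$,
so it converges to $\Pr(Z_2^* = t)$.
Fatou's lemma gives
\[
  H(Z_2^*) \le \liminf \, (\phi + \eps) \eta \le \phi g(\xi) = \phi H(X^*) .
\]
By Theorem~\ref{thm:golden}, the count $X^*$ is geometric with parameter~$\xi$.
In particular, $p_X(1)$ and $p_X(2)$ tend to~$\xi$.

\medskip
\emph{Step 3: a small hazard rate is seldom reached.}
Let $t$ be the least positive integer with $p_X(t) < 1/2$,
and let $t = \infty$ if there is none.
By Step~2, we have $t \ge 3$.
We claim that
\begin{equation} \label{eq:tail}
  \Pr(X \ge t) = O(\eps) .
\end{equation}
We may assume that this probability is positive.
If $p_X(t) \ge 1/5$, then $\Pr(X \ge t) \le 5 \Pr(X = t)$.
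Since $\abs{p_X(t) - \xi} > 1/10$, the claim follows from~\eqref{eq:small}.

Suppose instead that $p_X(t) < 1/5$.
Compare the states $(1, t)$ and $(2, t - 1)$ at time~$t$.
By~\eqref{eq:mr},
\[
  r_t(1, t) = p_X(1) \, p_X(t) < \tfrac{1}{5} ,
  \qquad
  r_t(2, t - 1) = p_X(2) \, p_X(t - 1) \ge \tfrac{1}{4} .
\]
One of these two numbers differs from $p_{Z_2}(t)$ by at least~$1/40$.
The weights of the two states are
\[
  \Pr(X \ge t) \qquad \text{and} \qquad p_X(1) \bigl( 1 - p_X(1) \bigr) \Pr(X \ge t - 1) .
\]
Because $\xi (1 - \xi) > 1/5$, both weights are at least $\Pr(X \ge t)/5$.
Hence $D \ge \Pr(X \ge t)/8000$,
and the claim again follows from~\eqref{eq:small}.

\medskip
\emph{Step 4: coupling.}
Let $U_1, U_2, \dots$ be independent and uniform on~$(0, 1)$.
The first~$n$ with $U_n \le p_X(n)$ is distributed as~$X$.
The first~$n$ with $U_n \le \xi$ is geometric with mean~$\phi$.
Bounding the probability that these two indices differ, we get
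\[
  \Delta \le \sum_{n < t} \Pr(X \ge n) \, \abs{p_X(n) - \xi} + \Pr(X \ge t) .
\]
For $n < t$ we have $\Pr(X \ge n) \le 2 \Pr(X = n)$,
so the sum is at most $2 \E \abs{P - \xi}$.
Now \eqref{eq:small} and \eqref{eq:tail} give $\Delta = O(\sqrt{\eps})$,
which is the contradiction we wanted.

\medskip
Finally, let $Z_1$ be geometric with parameter~$x$ near~$\xi$.
Then $\Delta \ge \abs{x - \xi}$,
while $H(Z_2)/H(Z_1) - \phi = O((x - \xi)^2)$ by the proof of Lemma~\ref{lem:quadratic}.
So no exponent below~$2$ is possible.
\end{proof}

\section{Proofs of three related inequalities} \label{sec:variations}

This section applies the method of Section~\ref{sec:epi} in three other settings.
We keep the notation $S_k = X_1 + \dots + X_k$, $S = S_N$, $Q = p_N(N)$, and $y = 1/V(N)$.

First, the terms need not be independent or identically distributed.
It is enough that each one brings new entropy.

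\begin{theorem}
Let $0 < x \le 1$.
Let $X_1, X_2, \dots$ be counts such that $H(X_k \mid X_1, \dots, X_{k - 1}) \ge g(x)$ for every~$k$.
Let $N$ be a count of finite entropy that is independent of the whole sequence.
Then $V(S) \ge V(N)/x$.
\end{theorem}

\begin{proof}
When $S_{k - 1} < t \le S_k$, let the state be $W_t = (k, X_1, \dots, X_{k - 1})$.
Let $P_k$ be the hazard rate of the conditional distribution of~$X_k$
given $X_1, \dots, X_{k - 1}$, evaluated at~$X_k$.
By~\eqref{eq:hazard}, we have $\E g(P_k) \ge g(x)$.
As in~\eqref{eq:mr}, we have $r_S(W_S) = p_N(N) P_N$.
Lemmas \ref{lem:state} and~\ref{lem:convex} give
\[
  H(S) \ge \sum_k \Pr(N = k) \E g(p_N(k) P_k) \ge \E g(xQ) \ge g(xy) ,
\]
where $k$ runs over the support of~$N$.
\end{proof}

Second, the terms may be continuous.
For a random variable~$Y$ with density~$f_Y$,
let $\mathcal{H}(Y) = -\E \log f_Y(Y)$ be its differential entropy.

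\begin{theorem}
Let $X_1, X_2, \dots$ be independent copies of a positive random variable~$X$
that has a density and finite differential entropy.
Let $N$ be an independent count of finite entropy.
Then $\mathcal{H}(S)$ exists in $(-\infty, \infty]$, and
\[
  \mathcal{H}(S) \ge \mathcal{H}(X) + \log V(N) .
\]
Equality holds if $X$ is exponential and $N$ is geometric.
\end{theorem}

\begin{proof}
For a positive random variable~$Y$ with a density,
let $\lambda_Y(t) = f_Y(t)/\Pr(Y > t)$,
taken to be~$0$ if the denominator vanishes.
The function $t \mapsto \Pr(Y > t)$, evaluated at~$Y$, is uniform on~$(0, 1)$.
Hence $\mathcal{H}(Y) = 1 - \E \log \lambda_Y(Y)$ whenever either side exists.

Let $R = \lambda_S(S) / (Q \lambda_X(X_N))$.
Conditioning on $N$ and~$X_N$, we get
\begin{align*}
  \E R
    &\le \sum_{k \ge 1} \Pr(N \ge k) \E \int_0^\infty \lambda_S(S_{k - 1} + a) \Pr(X > a) \, da \\
    &= \int_0^\infty \lambda_S(t) \sum_{k \ge 1} \Pr(N \ge k, \, S_{k - 1} < t < S_k) \, dt \\
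    &\le \int_0^\infty \lambda_S(t) \Pr(S > t) \, dt = 1 .
\end{align*}
So $\E \log R$ exists and is at most~$0$.
It follows that $\mathcal{H}(S) \ge \mathcal{H}(X) + \E \log(1/Q)$.

Lemma~\ref{lem:convex} says that $\E g(uQ) \ge g(uy)$.
Letting $u \to 0$ and using~\eqref{eq:series},
we get $\E \log(1/Q) \ge \log(1/y) = \log V(N)$.
For the last claim, recall that a geometric sum of exponential terms is exponential.
\end{proof}

Third, we may intersect two renewal processes.
This setting is the closest to that of Gilmer and Pebody,
whose estimate for one coordinate of a random set is applied here to a stationary Markov chain.

\begin{theorem}
Let $X$ and $Y$ be counts with finite means.
Let $A = \{ X_1, X_1 + X_2, \dots \}$ and $B = \{ Y_1, Y_1 + Y_2, \dots \}$,
where the $X_i$ and $Y_i$ are copies of $X$ and~$Y$, all independent.
Let $T$ be the least element of $A \cap B$.
Then
\[
  V(T) \ge V(X) \, V(Y) .
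\]
Equality holds if $X$ and $Y$ are geometric.
\end{theorem}

\begin{proof}
After dividing $X$ and $Y$ by a common factor,
we may assume that the greatest common divisors of their supports are coprime.
Let $a_t$ be the distance from~$t$ to the largest element of $A \cup \{0\}$ that is less than~$t$.
Define $b_t$ in the same way from~$B$, and let $W_t = (a_t, b_t)$.

The sequence $a_t$ is a Markov chain that moves from~$a$ to~$1$ with probability $p_X(a)$,
and otherwise moves to $a + 1$.
It is irreducible on the states with $\Pr(X \ge a) > 0$,
and its stationary distribution is $\Pr(X \ge a)/\E X$.
The same holds for $b_t$ and~$Y$.
The two chains have coprime periods,
so $W_t$ is irreducible, and it has the product stationary distribution~$\pi$.
It starts from $(1, 1)$ at time~$1$ and first returns there at time $T + 1$.
In particular, $T$ is finite almost surely.

The expected number of visits to $(a, b)$ during this cycle is $\pi(a, b)/\pi(1, 1)$.
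In the notation of Lemma~\ref{lem:state},
\[
  \sum_t m_t(a, b) = \Pr(X \ge a) \Pr(Y \ge b)
  \qquad \text{and} \qquad
  r_t(a, b) = p_X(a) \, p_Y(b) .
\]
Multiplying, we find that $W_T$ is a pair of independent copies of $X$ and~$Y$.
The inequality now follows from Lemmas \ref{lem:state} and~\ref{lem:convex},
just as in \eqref{eq:key} and~\eqref{eq:chain}.
If $X$ and $Y$ are geometric, then $T$ is geometric with the product of their parameters.
\end{proof}

We end with a limitation.
Inequality~\eqref{eq:boppana} can also be read as
$H(Z_2) \ge \phi \Pr(Z_1 > 0) H(Z_1)$
for a process in which each individual has either no child or one child.
This reading does not extend to all processes that can die out.
If $Z_1$ has generating function $(1 + 3z)/(5 - z)$,
then $Z_2$ has generating function $(1 + z)/(3 - z)$.
In that case $H(Z_2) = 2 h(2/3) = 1.273\ldots$,
whereas $\phi \Pr(Z_1 > 0) H(Z_1) = \frac{8}{5} \phi h(4/5) = 1.295\ldots\,$.

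\end{document}
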